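\documentclass[12pt, a4paper]{article}
\usepackage{amsmath, amsthm, amssymb, enumerate}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}

\title{One-Switch Discount Functions: A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent
{\bf Abstract.} Anchugina \cite{anchugina}, amending a result of Bell \cite{bell}, showed that discounted utility preferences over finite sequences of dated outcomes have the one-switch property if and only if the discount function is a sum of two exponentials or a linear function times an exponential. We give a short, self-contained proof. The translates of a one-switch discount function span a space of dimension at most two. Taking a moving average is a one-to-one map of this space into itself, so it is also onto, and a second order differential equation follows at once. The discount function is assumed to be positive and strictly decreasing from one to zero, but it is not assumed to be continuous. The same argument shows that the weak one-switch property admits exactly one further family, the quasi-hyperbolic discount functions. Hence the two properties are equivalent under discounted utility whenever the discount function is continuous at zero.

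\medskip
\noindent
{\bf Keywords:} Discount function, One-switch property, Translation-invariant space.

\noindent
{\bf JEL Classification:} D90.

\bigskip\bigskip

This paper gives a short proof of the characterisation of one-switch discount functions. The one-switch property is due to Bell \cite{bell}. In its intertemporal form it allows the ranking of two sequences of dated outcomes to reverse at most once as both are postponed by a growing common delay. For discounted utility (DU) preferences, Bell identified sums of two exponentials as the discount functions with this property. Anchugina \cite[Corollary 17]{anchugina} completed the list by adding the linear times exponential functions.

The substantial part of this result is that there are no other examples. The proof in \cite{anchugina} begins with a case analysis showing that impatience is constant, strictly decreasing or strictly increasing. This is used to construct two sequences that are indifferent at two delays, which gives a difference equation for each step size. The difference equations are solved, and the step size is then sent to zero. For that limit the proof relies on an argument of Bell and refers to a theorem of Rad\'o \cite{rado} on continuous functions.

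We need none of these steps. We work with the vector space $V$ spanned by the translates of the discount function $D$. The one-switch property says two things about a non-zero member of $V$: it has at most one zero, and it is eventually positive or eventually negative. The first implies that $\dim V\leq 2$ and that $V$ is closed under taking moving averages. The second implies that no non-zero member of $V$ averages to the zero function. So every member of $V$ is the moving average of a member of $V$, and therefore has its derivative in $V$. The three functions $D$, $D'$ and $D''$ must then be linearly dependent. Only linear algebra and elementary calculus are used, and the continuity of $D$ is a conclusion.

The ingredients have precedents. That a one-switch condition forces a two-term decomposition is known from Abbas and Bell \cite{abbasbell} for multiattribute utility, and from Kartik, Lee and Rappoport \cite{klr} for families of functions whose linear combinations are all single crossing. That finite-dimensional translation-invariant spaces consist of exponential polynomials is also classical. See Anselone and Korevaar \cite{ak} for continuous functions on the line, and Engert \cite{engert} for measurable functions on groups, taken up to null sets. We do not invoke these theorems. Integrating in order to gain smoothness is a standard device for functional equations \cite{aczel} and for matrix semigroups \cite[Chapter I]{en}, where the averaging operator is shown to be invertible by using continuity and shrinking the interval of integration. Our observation is that the one-switch property itself makes this operator invertible, on a fixed interval and with no continuity hypothesis.

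The argument also applies to the weak one-switch property. Anchugina \cite{anchugina} left open whether this is equivalent to the one-switch property for DU preferences, and treated the case of mixture linear utility. We show that for DU preferences the two are equivalent if $D$ is continuous at zero, and we find all the exceptions when it is not.

Section \ref{sec:prelim} fixes the notation. Section \ref{sec:osp} contains the complete proof of the characterisation, which is stated as Corollary \ref{cor:main}. Section \ref{sec:weak} deals with the weak property, and Section \ref{sec:disc} concludes.

\section{Preliminaries}\label{sec:prelim}

We use the setting of \cite{anchugina}. Dates lie in $T=[0,\infty)$ and outcomes in $X=[0,\infty)$. An alternative is a finite sequence $({\bf x},{\bf t})$ that delivers outcomes $x_1,\ldots,x_n$ at dates $t_1<\cdots<t_n$. We write ${\mathcal A}$ for the set of alternatives, and $({\bf x},{\bf t}+\sigma)$ for the result of adding the delay $\sigma\geq 0$ to each date.

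A {\em discount function} is a strictly decreasing function $D\colon T\to(0,1]$ with $D(0)=1$ and $D(t)\to 0$ as $t\to\infty$. A preference order $\succcurlyeq$ on ${\mathcal A}$ has the {\em DU representation} $(u,D)$ if it is represented by
\[
U({\bf x},{\bf t})=\sum_{i=1}^n D(t_i)u(x_i),
\]
where $D$ is a discount function and $u\colon X\to\mathbb{R}$ is continuous and strictly increasing with $u(0)=0$.

Given $D$, let $V$ be the real vector space of all functions on $T$ of the form
\begin{equation}\label{eq:V}
f(\sigma)=\sum_{i=1}^n v_iD(t_i+\sigma),\qquad v_i\in\mathbb{R},\quad 0\leq t_1<\cdots<t_n.
\end{equation}
Then $D\in V$, and if $f\in V$ then so is its translate $f(s+\cdot)$ for each $s\geq 0$. Every $f\in V$ is a linear combination of bounded monotone functions. It is therefore Riemann integrable on bounded intervals, and its {\em moving average}
\[
(Jf)(t)=\int_0^1 f(t+s)\,ds=\int_t^{t+1}f(s)\,ds
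\]
is a continuous function of $t$. Derivatives at $t=0$ are one-sided.

\section{The one-switch property}\label{sec:osp}

\subsection{One-switch discount functions}

\begin{definition}[\cite{anchugina, bell}]\label{def:osp}
Preferences on ${\mathcal A}$ have the {\em one-switch property} if any two alternatives $({\bf x},{\bf t})$ and $({\bf y},{\bf s})$ satisfy one of the following conditions:
\begin{enumerate}[(i)]
\item $({\bf x},{\bf t}+\sigma)$ and $({\bf y},{\bf s}+\sigma)$ are ranked in the same way for all $\sigma\geq 0$;
\item for some $\sigma^*\geq 0$, one of these delayed sequences is strictly preferred whenever $0\leq\sigma<\sigma^*$, and the other is strictly preferred whenever $\sigma>\sigma^*$.
\end{enumerate}
The {\em weak one-switch property} is defined by replacing ``strictly'' with ``weakly'' in (ii).
\end{definition}

Correspondingly, call a function $f\colon T\to\mathbb{R}$ {\em one-switch} if its sign ($+$, $-$ or $0$) is constant, or if for some $\sigma^*\geq 0$ one of $f$ and $-f$ is positive on $[0,\sigma^*)$ and negative on $(\sigma^*,\infty)$. Call it {\em weakly one-switch} if the same holds with ``non-negative'' and ``non-positive''. The first lemma restates Definition \ref{def:osp} in these terms, using the rescaling idea of \cite[Lemma 3]{anchugina}.

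\begin{lemma}\label{lem:V}
Preferences with a DU representation $(u,D)$ have the [weak] one-switch property if and only if every $f\in V$ is [weakly] one-switch.
\end{lemma}
\begin{proof}
Two delayed sequences are ranked by the sign of
\[
\Delta(\sigma)=U({\bf x},{\bf t}+\sigma)-U({\bf y},{\bf s}+\sigma),
\]
and $\Delta\in V$. Conversely, let $f$ be as in \eqref{eq:V}. Since $u(X)$ is an interval of positive length, for small $\lambda>0$ there are outcomes with $u(x_i)-u(y_i)=\lambda v_i$ for all $i$. The pair $({\bf x},{\bf t})$, $({\bf y},{\bf t})$ then has $\Delta=\lambda f$.
\end{proof}

The two families in the characterisation are the sums of exponentials and the linear times exponential functions:
\begin{align}
D(t)&=ae^{-bt}+(1-a)e^{-(b+c)t}, && a,b,c>0,\quad a\leq 1+b/c, \tag{S}\label{S}\\
D(t)&=(1+ct)e^{-rt}, && r\geq c\geq 0,\quad r>0. \tag{L}\label{L}
\end{align}
The next proposition accounts for these forms and their parameter ranges (cf.\ \cite[Proposition 4]{anchugina}).

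\begin{proposition}\label{prop:ode}
Let $D$ be a twice differentiable discount function such that $D$, $D'$ and $D''$ are linearly dependent. Then $D$ has the form \eqref{S} or \eqref{L}.
\end{proposition}
\begin{proof}
The function $D$ solves a homogeneous linear differential equation with constant real coefficients, of order one or two. The characteristic roots are real, since otherwise every solution has a zero. As $D(0)=1$, one of two cases holds, with a single exponential counted under (a).

{\em (a)} $D(t)=(1+ct)e^{-rt}$. Positivity gives $c\geq 0$, and then $D(t)\to 0$ gives $r>0$. Monotonicity gives $D'(0)=c-r\leq 0$.

{\em (b)} $D(t)=ae^{-bt}+(1-a)e^{-(b+c)t}$ with $c>0$ and $a\neq 0$. Since $e^{bt}D(t)\to a$, positivity gives $a>0$, and then $D(t)\to 0$ gives $b>0$. Monotonicity gives $D'(0)=ac-b-c\leq 0$.
\end{proof}

Every function in \eqref{S} or \eqref{L} is in fact a discount function. It starts at one and tends to zero, and $-D'(t)$ equals
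\[
e^{-bt}\left[ab(1-e^{-ct})+(b+c-ac)e^{-ct}\right]\quad\text{or}\quad e^{-rt}\left[r-c+crt\right],
\]
which is positive for $t>0$.

For sufficiency we use the factorisation found in \cite{anchugina, bell}.

\begin{proposition}\label{prop:suff}
Preferences with a DU representation $(u,D)$, where $D$ has the form \eqref{S} or \eqref{L}, have the one-switch property.
\end{proposition}
\begin{proof}
Every translate of $D$, and so every $f\in V$, can be written as
\[
e^{-b\sigma}(A+Be^{-c\sigma})\quad\text{or}\quad e^{-r\sigma}(A+B\sigma),
\]
respectively, for some real $A$ and $B$. The factor in parentheses is continuous, and is constant or strictly monotone. So $f$ has constant sign, or else has a single zero $\sigma^*$ at which it switches. Now apply Lemma \ref{lem:V}.
\end{proof}

\subsection{Representation of preferences with the one-switch property}

Necessity rests on the following lemma.

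\begin{lemma}\label{lem:key}
Let $D$ be a discount function. Suppose that, for some $\tau>0$, the only $f\in V$ with $f(0)=f(\tau)=0$ is the zero function.
\begin{enumerate}[(a)]
\item Then $\dim V\leq 2$, and $J$ maps $V$ into $V$.
\item If in addition $J$ is one-to-one on $V$, then every $f\in V$ is differentiable and $f'\in V$.
\end{enumerate}
\end{lemma}
\begin{proof}
{\em (a)} The linear map $f\mapsto(f(0),f(\tau))$ from $V$ to $\mathbb{R}^2$ is one-to-one. Hence $\dim V\leq 2$, and the map has a linear left inverse. That is, there are $p,q\in V$ such that $f=f(0)p+f(\tau)q$ for all $f\in V$. Applied to the translate $f(s+\cdot)$, this reads
\[
f(t+s)=f(s)\,p(t)+f(s+\tau)\,q(t).
\]
Integrating over $s\in[0,1]$ shows that $Jf$ is a linear combination of $p$ and $q$.

{\em (b)} A one-to-one linear map of a finite-dimensional space into itself is onto. So each $f\in V$ equals $Jg$ for some $g\in V$. Thus all members of $V$ are continuous, $g$ among them. The fundamental theorem of calculus now gives $f'(t)=g(t+1)-g(t)$, so $f'\in V$.
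\end{proof}

\begin{proposition}\label{prop:nec}
If preferences with a DU representation $(u,D)$ have the one-switch property, then $D$ has the form \eqref{S} or \eqref{L}.
\end{proposition}
\begin{proof}
Let $f\in V$ be non-zero. By Lemma \ref{lem:V} it is one-switch. It therefore has at most one zero, so Lemma \ref{lem:key} applies with $\tau=1$. It is also eventually positive or eventually negative, so $(Jf)(t)\neq 0$ for large $t$. Hence $J$ is one-to-one on $V$. By Lemma \ref{lem:key}, the functions $D$, $D'$ and $D''$ exist and lie in a space of dimension at most two. They are linearly dependent, and Proposition \ref{prop:ode} applies.
\end{proof}

Propositions \ref{prop:suff} and \ref{prop:nec} together are the characterisation.

\begin{corollary}[{\cite[Corollary 17]{anchugina}}]\label{cor:main}
Preferences on ${\mathcal A}$ with a DU representation $(u,D)$ have the one-switch property if and only if
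\begin{itemize}
\item $D(t)=ae^{-bt}+(1-a)e^{-(b+c)t}$ for some $a,b,c>0$ with $a\leq 1+b/c$, or
\item $D(t)=(1+ct)e^{-rt}$ for some $r>0$ and $0\leq c\leq r$.
\end{itemize}
\end{corollary}

\section{The weak one-switch property}\label{sec:weak}

Under the weak property a non-zero member of $V$ may have many zeros. The hypothesis of Lemma \ref{lem:key} nevertheless holds.

\begin{lemma}\label{lem:weak}
Let $D$ be a discount function for which every $f\in V$ is weakly one-switch. Then there is $\tau>0$ such that the only $f\in V$ with $f(0)=f(\tau)=0$ is the zero function.
\end{lemma}
\begin{proof}
If no non-zero member of $V$ vanishes at $0$, any $\tau$ will do. Otherwise choose $g\in V$ and $\tau>0$ with $g(0)=0\neq g(\tau)$. Suppose that some $h\in V$ has $h(0)=h(\tau)=0\neq h(\rho)$. The values of $D,g,h$ at the distinct points $0,\tau,\rho$ form a triangular matrix with non-zero diagonal. So some linear combination of $D,g,h$ takes the values $1,-1,1$ at these points, listed in increasing order. Such a function is not weakly one-switch.
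\end{proof}

One more family now appears, the continuous-time quasi-hyperbolic discount functions (see \cite{hl}):
\begin{equation}
D(0)=1,\qquad D(t)=\beta e^{-rt}\ \text{ for } t>0,\qquad 0<\beta<1,\quad r>0. \tag{Q}\label{Q}
\end{equation}

\begin{proposition}\label{prop:weak}
Preferences with a DU representation $(u,D)$ have the weak one-switch property if and only if $D$ has the form \eqref{S}, \eqref{L} or \eqref{Q}.
\end{proposition}
\begin{proof}
{\em ``If''.} Proposition \ref{prop:suff} covers \eqref{S} and \eqref{L}. Under \eqref{Q}, each $f\in V$ is a multiple of $e^{-r\sigma}$ on $(0,\infty)$, so it is weakly one-switch with $\sigma^*=0$.

{\em ``Only If''.} By Lemmas \ref{lem:V}, \ref{lem:weak} and \ref{lem:key}(a), we have $\dim V\leq 2$ and $J(V)\subseteq V$.

{\em Case 1: $D$ is continuous.} Then each $f\in V$ is continuous and tends to zero at infinity. If $Jf=0$, differentiation gives $f(t+1)=f(t)$ for all $t$, which forces $f=0$. So $J$ is one-to-one, and Lemma \ref{lem:key}(b) and Proposition \ref{prop:ode} give \eqref{S} or \eqref{L}.

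{\em Case 2: $D$ is not continuous.} The function $E=JD/(JD)(0)$ is a positive continuous member of $V$ with $E(0)=1$. So $D$ and $E$ form a basis of $V$, and each continuous $f\in V$ equals $f(0)E$.

If $D$ is continuous at some $s>0$, then so is every member of $V$, including each $D(t+\cdot)$. Hence $D$ is continuous at every point of $[s,\infty)$. A monotone function has points of continuity arbitrarily near $0$, so $D$ is continuous on $(0,\infty)$. For $t>0$, both $E(t+\cdot)$ and $D(t+\cdot)$ are therefore continuous members of $V$, and
\[
E(t+\sigma)=E(t)E(\sigma),\qquad D(t+\sigma)=D(t)E(\sigma)\qquad\text{for all }\sigma\geq 0.
\]
The first identity is Cauchy's equation for the continuous function $\ln E$, so $E(\sigma)=e^{-r\sigma}$ for some $r$. Letting $t\downarrow 0$ in the second gives $D(\sigma)=\beta e^{-r\sigma}$ for $\sigma>0$, where $\beta=\lim_{t\downarrow 0}D(t)$. Since $D$ is a discount function and is not continuous, $r>0$ and $0<\beta<1$.
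\end{proof}

\begin{corollary}\label{cor:equiv}
For preferences with a DU representation $(u,D)$ in which $D$ is continuous at zero, the weak one-switch property and the one-switch property are equivalent.
\end{corollary}
\begin{proof}
Continuity at zero excludes \eqref{Q}. Compare Proposition \ref{prop:weak} with Corollary \ref{cor:main}.
\end{proof}

The continuity hypothesis cannot be dropped. Under \eqref{Q}, the function $D(\sigma)-e^{r}D(1+\sigma)$ belongs to $V$, equals $1-\beta$ at $\sigma=0$ and vanishes for all $\sigma>0$. It is not one-switch.

\section{Discussion}\label{sec:disc}

The necessity half of the characterisation in \cite{anchugina} has been reduced to Lemma \ref{lem:key} and the solution of a second order differential equation. Each of the two consequences of the one-switch property has one task. Having at most one zero bounds the dimension, and having an eventual strict sign supplies the smoothness. The quasi-hyperbolic functions show that the dimension bound alone does not suffice.

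The utility function enters only through Lemma \ref{lem:V}, whose proof needs only that $u(X)$ contain an interval of positive length. Our results therefore remain true when $X$ is a mixture set and $u$ is mixture linear and non-constant. In that setting Corollary \ref{cor:equiv} gives the equivalence stated in \cite[Corollary 21]{anchugina}, provided that $D$ is continuous at zero. The argument given there treats utility differences as continuous in the delay, and \eqref{Q} shows that an assumption of this kind is needed.

\end{document}
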